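# Almost Sure Sample Complexity Below $\epsilon^{-7/2}$ for Stochastic Nonconvex Optimization in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha, Shashaani and Tran-Dinh showed that their trust-region method Reg-ASTRO almost surely reaches an $\epsilon$-stationary point with $\tilde O(\epsilon^{-4.5})$ samples, or $\tilde O(\epsilon^{-3.5})$ with common random numbers and further regularity. We keep only their smoothness and finite-variance assumptions and use independent samples. In dimension $d\ge4$, one parameter-free method attains the almost sure sample exponent $\frac72-\frac{21}{2d+12}$. If the set of minimizers is bounded, the same method attains $\frac72-\frac{21}{d+16}$. Its iteration exponents are smaller by two, and hence below $3/2$. For $d\ge14$ we prove that the first sample exponent is optimal and that the second cannot be reduced below $\frac72-\frac{21}{d+12}$, even with Gaussian noise.

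## 1 Introduction

We study how many noisy evaluations are needed, almost surely, to make the gradient of a fixed smooth function small. Our starting point is the analysis of Reg-ASTRO in [1]. Its bounds hold for all sufficiently small $\epsilon$, with constants that may depend on the function, the dimension and the realization. We show that in this same sense the familiar exponents, $3/2$ for iterations and $7/2$ for samples, can both be lowered. The method, called Trap-TR, combines trust-region (TR) steps with a coarse search that confines them to a region where little decrease remains.

### 1.1 Problem Statement

The goal is to minimize $f:\mathbb R^d\to\mathbb R$. An oracle call at $x$ draws a fresh independent $\xi$ and returns unbiased estimates $F(x,\xi)$ of $f(x)$ and $G(x,\xi)$ of $\nabla f(x)$. We use the first two assumptions of [1].

**Assumption 1 (Smoothness).** The function $f$ is $C^2$ and attains its minimum $f^*$. Its gradient and Hessian are Lipschitz, with constants $\kappa_{Lg}$ and $\kappa_{LH}$.

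**Assumption 2 (Finite Variance).** The errors $F(x,\xi)-f(x)$ and $G(x,\xi)-\nabla f(x)$ have second moments at most $\bar\sigma^2$ for every $x$.

Some results also use the following condition, which holds whenever $f$ has bounded level sets.

**Assumption 3 (Bounded Minimizers).** The set $\{x:f(x)=f^*\}$ is bounded.

An iteration is an update of the incumbent, and each new incumbent is sampled at least once. Let $T_\epsilon$ be the index of the first incumbent with $\|\nabla f\|\le\epsilon$. Let $W_\epsilon$ count all oracle calls up to and including the first call at that incumbent.

### 1.2 Local and Dimension-Dependent Methods

Reg-ASTRO has $T_\epsilon=\tilde O(\epsilon^{-3/2})$ and $W_\epsilon=\tilde O(\epsilon^{-9/2})$ almost surely (a.s.). Beyond Assumptions 1–2, this requires subexponential noise and conditions on the generated sequence, including an eventual lower bound on its gradients. With common random numbers (CRN), differentiable sample paths and vanishing model curvature, the sample exponent becomes $7/2$ [1].

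To our knowledge, $7/2$ is also the best exponent previously available in general dimension under Assumptions 1–2. Cutkosky and Mehta [2] attain it in expectation; see also [3, 4]. It is optimal for zero-respecting methods when $d$ grows with $1/\epsilon$ [5]. The exponent $3$ in [5, 6] needs stochastic Hessians or mean-square smooth sample gradients.

Fixed dimension is better understood for exact oracles. Vavasis [7] used a grid warm start, and Bubeck and Mikulincer [8] introduced cut and flow. Ou, Paudice and Wang [9] and Sun and Bao [10, 11] obtained sharp exponents on a cube. Their randomized methods combine random sampling, an idea of Aldous [12], with exploration of a component of low cells. Our two search routines adapt these schemes. Line integration of exact gradients for trapping appears in [13].

On the lower-bound side, recursively hidden paths and comparisons at a random prefix appear in [9, 11, 14], again for exact oracles. Hinder and Jiang [15] build single functions that are hard at infinitely many budgets.

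### 1.3 Summary of Insight and Results

Define
$$\alpha_d=\frac72-\frac{21}{2d+12},\qquad \beta_d=\frac72-\frac{21}{d+16},\qquad \beta_d^-=\frac72-\frac{21}{d+12}.$$

**Table 1.** Exponents of $1/\epsilon$, ignoring logarithms.

| Method | Assumptions | Iterations | Samples | Sample lower bound, $d\ge14$ |
|---|---|---|---|---|
| Reg-ASTRO [1] | 1–2 and more | $3/2$ | $9/2$ a.s. | |
| Reg-ASTRO, CRN [1] | 1–2 and more | $3/2$ | $7/2$ a.s. | |
| Normalized SGD [2] | 1–2 | | $7/2$ in expectation | |
| Trap-TR | 1–2 | $\alpha_d-2$ | $\alpha_d$ a.s. | $\alpha_d$ |
| Trap-TR | 1–3 | $\beta_d-2$ | $\beta_d$ a.s. | $\beta_d^-$ |

For example, $\alpha_4=2.45$ and $\beta_5=2.5$. Theorem 1 gives the upper bounds and Theorem 2 the lower bounds.

The exponents come from a balance. Decreasing $f$ by $\tau$ with TR steps costs about $\tau\epsilon^{-7/2}$ samples. By integrating noisy gradients along a tree, we recover $f$ to accuracy $\tau$ on the faces of a cube with about $\tau^{-(d+3)/3}$ samples. This is useful even on an unbounded domain, because the boundary of a cube around a minimizer either contains a minimizer or acts as a barrier. Under Assumption 3 a barrier always exists, and a random search costing $\tau^{-(d+10)/6}$ suffices.

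## 2 Preliminaries

### 2.1 Notation and Terminology

Positive constants $c,C$ depend only on $d$ and may change between occurrences. We write $\mathcal B(x;r)$ for a closed Euclidean ball and $\langle v\rangle=(1+\|v\|^2)^{1/2}$. The *radial derivative about $z$* is the derivative along $(x-z)/\|x-z\|$, with $z=0$ by default. The variance of a vector is the trace of its covariance. The functions we construct are $C^2$ with locally Lipschitz Hessian, and bounds on third derivatives hold almost everywhere.

Let $S(u)=10u^3-15u^4+6u^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. On $[0,1]$, $S'(u)=30u^2(1-u)^2\le2$. Put
$$P(u)=\int_{-\infty}^uS,\qquad \psi(v)=1-S(\|v\|-1).$$
Thus $P(u)=u-\frac12$ for $u\ge1$. Also $\psi=1$ for $\|v\|\le1$ and $\psi=0$ for $\|v\|\ge2$.

### 2.2 Key Definitions

**Definition 1 (Blending).** To *blend* $a$ into $b$ over $[s_0,s_0+\ell]$ is to use $(1-\theta)a+\theta b$ with $\theta=S((s-s_0)/\ell)$.

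**Definition 2 (Pockets).** Write points of $\mathbb R^d$ as $(t,x)$ with $t\in\mathbb R$.

- A *pocket of type (a)* is a set $\{\|x-a(t)\|\le\varrho\langle t\rangle\}$, where $\varrho>0$ and the curve $a$ has bounded derivatives of orders one to three. Its *outward direction* is the unit vector along $(0,x-a(t))$.
- A *pocket of type (b)* is a closed ball. Its outward direction points away from the center.

### 2.3 Existing Results

**Lemma 1 (Median of Means [16]).** Let a real random variable have variance at most $V$. The median of $m$ independent averages of $\lceil4V/a^2\rceil$ copies is within $a$ of its mean with probability at least $1-e^{-m/8}$.

**Lemma 2 ([17, Theorem 4.1]).** Let $s$ minimize $M(s)=g^\top s+\frac12s^\top\mathsf Hs$ over $\|s\|\le\Delta$, with $\mathsf H$ symmetric. There is $\ell\ge0$ such that $(\mathsf H+\ell\mathsf I)s=-g$, $\mathsf H+\ell\mathsf I\succeq0$ and $\ell(\|s\|-\Delta)=0$.

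## 3 Trap-TR

Assume $d\ge4$. A smaller problem can be padded with unused coordinates, which gives the exponent $\alpha_4$.

### 3.1 Algorithm and Main Ingredients

The method runs in epochs $k=1,2,\dots$. Epoch $k$ uses
$$\varepsilon_k=2^{-k},\qquad \Lambda=\lceil\log_2(k+1)\rceil.$$
The slowly growing $\Lambda$ eventually dominates every unknown problem constant. All estimates use Lemma 1 with $m=k\Lambda$.

**Models.** To build a model of radius $r$ at $x$, estimate each coordinate of $\nabla f$ at $x,x+re_1,\dots,x+re_d$, with $V=\Lambda$ and $a=r^2$. Let $g$ be the estimate at $x$ and $\mathsf H$ the symmetrized forward-difference matrix. The model is $M(s)=g^\top s+\frac12s^\top\mathsf Hs$.

**Cells.** Given a cube $Q$ and a tolerance $\tau$, put $r=(\tau/(4\Lambda))^{1/3}$. Split $Q$ recursively into $2^d$ closed children until the diameter is at most $r$. The leaves of this tree are the *cells*.

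For the centers $x,y$ of a parent and a child, estimate $f(y)-f(x)$ from copies of
$$G(x+U(y-x),\xi)^\top(y-x),\qquad U\sim\mathrm{Unif}[0,1],\tag{1}$$
with $V=\Lambda^3\|y-x\|^2$ and $a=\tau/(4k)$.

To *evaluate* a cell $Q'$, estimate the increments on its path from the root, reusing those already available. Then build a model of radius $r$ at its center. The sum of the increments and the model is a function $\hat f_{Q'}$ on $Q'$. The *best point* of a family of evaluated cells minimizes $\hat f_{Q'}(y)$ over its cells $Q'$ and points $y\in Q'$.

**Routines.** The first routine takes fixed-radius TR steps, as in [18]. Its starting points and steps are the incumbents.

*Descend$(x,\tau)$.* Put $\Delta=\sqrt{\varepsilon_k/(5\Lambda)}$. Repeat the following $\lceil6\tau/(\Lambda\Delta^3)\rceil$ times, then return $x$.

1. Build a model of radius $\Delta$ at $x$, compute $(s,\ell)$ as in Lemma 2, and set $x\leftarrow x+s$.
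2. If $\ell\le4\Lambda\Delta$, declare *success* and end the epoch.

*Cut$(x,Q,\tau)$.* Repeat the following $k$ times.

1. Let $\Sigma$ be the union of the boundaries of the $2^d$ children of $Q$. Evaluate the cells of $Q$ that meet $\Sigma\cup\{x\}$.
2. Run Descend from their best point and let $x$ be the result.
3. If $x\notin Q$, quit. Otherwise replace $Q$ by a child containing $x$.

*Flood$(y,Q,\tau)$.* Let $Q$ have $N$ cells, and put $n=\lceil\sqrt N\rceil$.

1. Evaluate a cell containing $y$ and $kn$ independent uniform cells. Run Descend from their best point and let $x$ be the result. If $x\notin Q$, quit.
2. Evaluate a cell $Q_0\ni x$. Call an evaluated cell $Q'$ *low* if $\min_{Q'}\hat f_{Q'}\le\hat f_{Q_0}(x)+3\tau$.
3. Explore the component of low cells containing $Q_0$, where cells are adjacent if they intersect. Quit if more than $n$ of its cells are found.
4. Run Descend from the best point of this component.

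Enumerate as $(y_i,Q_i)$ all pairs consisting of a cube $[-a,a]^d$, $a\in\mathbb N$, and a rational point in its interior. Order them so that $Q_i\subset[-i,i]^d$.

**Algorithm 1 (Trap-TR).** In epoch $k$, do the following until success is declared or both lists are exhausted.

1. For $i=1,\dots,\Lambda$, run Flood$(y_i,Q_i,\varepsilon_k^{21/(d+16)})$.
2. For $i=1,\dots,\Lambda$, run Cut$(y_i,Q_i,\varepsilon_k^{21/(2d+12)})$.

Both tolerances have the form $\tau=\varepsilon_k^p$ with $0<p\le1.05$. Hence, for large $k$, every tree has depth less than $k$ and $\Lambda\Delta^3\le\tau$. The lemmas below use nothing else about $\tau$.

### 3.2 Almost Sure Accuracy of Models and Estimates

**Lemma 3.** Under Assumptions 1–2, the following hold a.s. for all large $k$. Every model of radius $r$ satisfies, for $\|s\|\le r$,
$$|f(x+s)-f(x)-M(s)|\le\Lambda r^3,\quad \|\nabla f(x+s)-\nabla M(s)\|\le\Lambda r^2,\quad \|\nabla^2f(x+s)-\mathsf H\|\le\Lambda r.\tag{2}$$
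If $x_Q$ is the center of $Q$, every evaluated cell satisfies
$$|\hat f_{Q'}(y)-f(y)+f(x_Q)|\le\tau/2\qquad(y\in Q').\tag{3}$$
In particular, a best point is within $\tau$ of the minimum of $f$ over its family of cells.

*Proof.* The variable (1) has mean $f(y)-f(x)$ and variance at most $\|y-x\|^2(\bar\sigma^2+\kappa_{Lg}^2\|y-x\|^2)$. Since $\|y-x\|\le2\sqrt d\,\Lambda$, all nominal variances $V$ are valid for large $k$.

Epoch $k$ makes at most $2^{Ck}$ estimates. Given the past, each fails with probability at most $e^{-k\Lambda/8}$. The resulting union bounds are summable, so by Borel–Cantelli all estimates are eventually accurate.

Each forward-difference column then has error at most $(\kappa_{LH}/2+2\sqrt d)r$. Taylor's theorem gives (2) once $\Lambda$ is large. In (3), the increments contribute at most $\tau/4$ and the model at most $\Lambda r^3=\tau/4$. ∎

## 4 Complexity Results

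In Lemmas 4–7, Assumptions 1–2 hold and $k$ is large enough for Lemma 3 to apply. We start with the TR steps.

**Lemma 4.** On the polygonal path of Descend$(x,\tau)$, up to the start of a successful step if there is one, $f\le f(x)+\tau$. Without success, the returned point has value at most $f(x)-6\tau$. A point at which success is declared satisfies
$$\|\nabla f\|\le\varepsilon_k,\qquad\nabla^2f\succeq-\sqrt{5\Lambda\varepsilon_k}\,\mathsf I.$$

*Proof.* For $0\le u\le1$, Lemma 2 gives
$$M(us)=-(u-u^2/2)\,s^\top(\mathsf H+\ell\mathsf I)s-\tfrac12u^2\ell\|s\|^2\le-\tfrac12u^2\ell\|s\|^2.$$
By (2), $f$ rises by at most $\Lambda\Delta^3\le\tau$ within a step. If $\ell>4\Lambda\Delta$, then $\|s\|=\Delta$ and the full step decreases $f$ by at least $\Lambda\Delta^3$. Otherwise
$$\|\nabla f(x+s)\|\le\ell\Delta+\Lambda\Delta^2\le\varepsilon_k,\qquad\nabla^2f(x+s)\succeq-5\Lambda\Delta\,\mathsf I.\qquad∎$$

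The next two lemmas show that the searches force success.

**Lemma 5.** There is an index $i$ for which Cut$(y_i,Q_i,\tau)$ succeeds a.s. for all large $k$.

*Proof.* Choose $Q=[-a,a]^d$ with a minimizer in its interior.

**Case 1: $\min_{\partial Q}f=f^*$.** Take any rational interior point. The first best point has value at most $f^*+\tau$. A decrease of $6\tau$ is impossible, so Descend succeeds.

**Case 2: $\min_{\partial Q}f>f^*$.** Take a rational interior point with value below $\min_{\partial Q}f$. For large $k$, the routine starts with
$$x\in Q,\qquad f(x)\le\min_{\partial Q}f-5\tau.\tag{4}$$
In a round without success, the descent path stays at or below $f(x)+2\tau$, so it cannot meet $\partial Q$. Its endpoint has value at most $\min_\Sigma f-5\tau$. Thus (4) passes to the chosen child.

After $k$ such rounds the side length is at most $2\Lambda\varepsilon_k$. By (4), the cube contains an interior minimizer, where the gradient vanishes. Therefore $5\tau\le2d\kappa_{Lg}\Lambda^2\varepsilon_k^2$, which is false for large $k$. ∎

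**Lemma 6.** If Assumption 3 also holds, there is an index $i$ for which Flood$(y_i,Q_i,\tau)$ succeeds a.s. for all large $k$.

*Proof.* Choose $Q$ with all minimizers in its interior, and a rational $y\in Q$ with $f(y)<\min_{\partial Q}f$. Take $k$ so large that this gap exceeds $2\tau$.

Rank the cells by their true minima. The random sample misses the $n$ lowest with probability at most $(1-n/N)^{kn}\le e^{-k}$. So a.s. for large $k$, fewer than $n$ cells have minimum below $\mu$, the least true minimum among the cells of step 1.

Suppose there is no success. The first descent stays at or below $f(y)+2\tau$, hence inside $Q$, and ends with $f(x)\le\mu-5\tau$. By (3), a low cell has minimum at most $f(x)+4\tau<\mu$. The exploration therefore finishes without quitting.

By (3) again, $f>f(x)+2\tau$ on every cell that is adjacent to the component but outside it. The same holds on $\partial Q$. The second descent stays at or below $f(x)+2\tau$, so it cannot leave the component. It starts within $\tau$ of the minimum there and decreases $f$ by $6\tau$, a contradiction. ∎

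It remains to count samples.

**Lemma 7.** A call of Descend takes at most $\Lambda^C\tau\varepsilon_k^{-3/2}$ steps and $k\Lambda^C\tau\varepsilon_k^{-7/2}$ samples. Apart from Descend, Cut uses at most $k^5\Lambda^C\tau^{-(d+3)/3}$ samples and Flood at most $k^5\Lambda^C\tau^{-(d+10)/6}$.

*Proof.* A model of radius $r$ costs at most $k\Lambda^Cr^{-4}$. With $r=\Delta$, this gives the first claim.

A non-root cube of side $a$ has $a\ge r/(2\sqrt d)$. Its increment, together with its model if it is a cell, costs at most $k^3\Lambda^Ca^2/\tau^2$. If the root is itself a cell, only one model is built.

In a round of Cut, at most $C(2\Lambda/a)^{d-1}$ cubes of side $a$ are used. Each level therefore costs at most $k^3\Lambda^C\tau^{-2}r^{3-d}$. There are at most $k$ levels and $k$ rounds.

Flood evaluates $m\le k\Lambda^Cr^{-d/2}$ cells. At side $a$ it uses at most $\min\{m,(2\Lambda/a)^d\}$ cubes, and
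$$a^2\min\{m,(2\Lambda/a)^d\}\le4\Lambda^2m^{1-2/d}\le k\Lambda^Cr^{1-d/2}.$$
Summing over the levels and substituting $r^3=\tau/(4\Lambda)$ proves both bounds. ∎

**Theorem 1 (Iteration and Sample Complexity).** Let $d\ge4$ and let Assumptions 1–2 hold. Put $a=\beta_d$ if Assumption 3 holds, and $a=\alpha_d$ otherwise. Almost surely, Algorithm 1 satisfies, for all sufficiently small $\epsilon$,
$$T_\epsilon\le\epsilon^{-(a-2)}\log^2(1/\epsilon),\qquad W_\epsilon\le\epsilon^{-a}\log^6(1/\epsilon).$$

*Proof.* The tolerance of Flood satisfies $\tau^{-(d+10)/6}=\tau\varepsilon_k^{-7/2}=\varepsilon_k^{-\beta_d}$. The tolerance of Cut satisfies $\tau^{-(d+3)/3}=\tau\varepsilon_k^{-7/2}=\varepsilon_k^{-\alpha_d}$. Also $\beta_d\le\alpha_d$ for $d\ge4$.

Since $\Lambda\to\infty$, Lemma 5 shows that every large epoch succeeds. Under Assumption 3, Lemma 6 shows that it does so before Cut is called. By Lemma 7, a large epoch therefore uses at most $k\Lambda^C\varepsilon_k^{2-a}$ iterations and $k^5\Lambda^C\varepsilon_k^{-a}$ samples.

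The earlier epochs have finite total cost. Sum up to $k=\lceil\log_2(1/\epsilon)\rceil$, use $\Lambda^C=o(k)$, and apply Lemma 4. ∎

**Remark 1.** A search builds many models between two incumbents. One may prefer to charge an iteration for every model. Running only Cut with $\tau=\varepsilon_k^{9/(2d+4)}$ builds $\tilde O(\tau^{-(d-1)/3}+\tau\varepsilon_k^{-3/2})$ models per epoch. The exponents are then $\frac32-\frac9{2d+4}$ for models and $\frac72-\frac9{2d+4}$ for samples, so both bounds of [1] still improve.

## 5 Lower Bounds

A *method* is any measurable, possibly randomized rule for choosing queries from earlier replies. The *Gaussian oracle* adds independent standard normal noise to each coordinate of $(f,\nabla f)$. It satisfies Assumption 2 and the subexponential condition of [1]. Throughout, $d\ge14$ and $q=d-2$.

We begin with a bound on what noisy queries reveal.

**Lemma 8.** Let $Y$ be a random vector field and $\mathcal K$ a random set. Suppose there are $\sigma$-fields $\mathcal F_1,\dots,\mathcal F_N$ and nonrandom functions $w_\iota$ such that, for every $x$,
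$$\operatorname{Var}(Y(x)\mid\mathcal F_\iota)\le w_\iota(x),\qquad\frac1N\sum_\iota w_\iota(x)\le\bar w,\qquad\mathbb P(x\in\mathcal K\mid\mathcal F_\iota)\le\pi.$$
A method that observes $Y$ in standard normal noise queries $\mathcal K$ within $n$ calls with probability at most $n\pi+2(n\bar w)^{1/3}$.

*Proof.* Put $\delta=(n\bar w)^{1/3}$ and denote the queries by $x_i$. By averaging, some $\iota$ has $\mathbb E\sum_{i\le n}w_\iota(x_i)\le\delta^3$. Stop the method just before this sum would exceed $\delta^2$. By Markov's inequality, this changes the run with probability at most $\delta$.

Let $\mathbb P'$ be the joint law of the instance and the stopped run. Define $\mathbb Q$ in the same way, but with replies of mean $\mathbb E[Y(x)\mid\mathcal F_\iota]$. Under $\mathbb Q$, the run is conditionally independent of the instance given $\mathcal F_\iota$. It therefore hits $\mathcal K$ with probability at most $n\pi$. The same independence and the chain rule for Gaussian replies give
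$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P')\le\tfrac12\mathbb E_{\mathbb Q}\sum_iw_\iota(x_i)\le\delta^2/2.$$
Pinsker's inequality completes the proof. ∎

### 5.1 A Hidden Descent Path

Let $\gamma=\frac{q+11}{3(q-1)}\in(\frac13,0.7)$. For a large constant $L_0$, define
$$L_j=L_0^{\gamma^{-j}},\qquad h_j=L_j^{1/3},\qquad\rho_j=L_{j-1}h_j^{-7/q}.$$
Since $L_{j-1}^{q-1}=h_j^{q+11}$,
$$h_j^4(\rho_j/L_{j-1})^q=1/L_j,\qquad h_j^4(h_j/\rho_j)^q=1/L_{j-1}.\tag{5}$$
We have $3\gamma(1-\gamma)>7/q$, so $\rho_j/L_{j-2}$ is a positive power of $h_j$. We can therefore choose $L_0$ so that, for all $j\ge1$, each of
$$h_0,\quad\rho_j/h_j,\quad\rho_j/L_{j-2},\quad L_{j-1}/\rho_j,\quad L_j/L_{j-1}$$
is at least $200$. Let $J$ be large and put $L=L_J$. Then $J\le C\log\log L$.

**Lemma 9.** Let $\Omega\in[L_{J-1},L]$. For $x=(s,v)\in\mathbb R\times\mathbb R^q$ put $\nu(x)=\frac1{50}\|(s/L,v/\Omega)\|$. There are a random function $g$ and a point $Z$, uniform in $\mathcal B((44L,0);\Omega)$, with the following properties.

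1. $|g(x)|\le C(L+\|x\|)$, and $\|\nabla^kg\|\le CJh_J^{3-k}$ for $k=1,2,3$.
2. On $\{\nu\ge1\}$, $g$ is nonrandom and has radial derivative at least $1/2$.
3. $\|\nabla g\|\ge1/3$ outside $\mathcal B(Z;3)$. On $\mathcal B(Z;h_J)$ the radial derivative about $Z$ is nonnegative, and it is at least $1/2$ at distance $3$ or more.
4. The field $(g/h_J,\nabla g)$ satisfies the variance hypotheses of Lemma 8 with $\bar w=(\log L)^C/L$, for $\sigma$-fields independent of $Z$.

*Proof.* **Construction.** Regard $s$ as time. We prescribe a center $z(s)\in\mathbb R^q$, a radius $b(s)$ and a function $D(s,v)\ge0$. With $A=2P$, set
$$g=A(s)-s+P(\langle v\rangle-5\Omega)-\big(1-S(s/L-46)\big)\big[P(b(s)-\langle v-z(s)\rangle)+D(s,v)\big].$$
We call $P(\langle v\rangle-5\Omega)$ the *wall* and $P(b-\langle v-z\rangle)$ the *cone*. In *mode $i$*, the function $D$ equals
$$D_i=\big(A(s)-A(s_{i+1})\big)\psi\Big(\frac{v-z(s)}{h_i}\Big)+\sum_{j=i+1}^J\big(A(s_j)-A(s_{j+1})\big)\psi\Big(\frac{v-z(s_j)}{3\rho_j}\Big).$$
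Here $A(s_{J+1})$ means $0$, and the times $s_j$ are set below. The first term is the *bump* of level $i$. The others are the *rooms* of levels $j>i$. Their amplitudes sum to $A(s)$.

The schedule is recursive. The routine $\mathcal R_0$ takes no time and marks a *checkpoint*. For $j\ge1$, $\mathcal R_j$ starts in mode $j$, with $b=3h_j$ and some center $z^0$. It consists of $\lfloor L_j/(85L_{j-1})\rfloor$ *stages*, each made of eight operations:

1. Blend $b$ to $9\rho_j$.
2. Let $s_j$ be the current time, and blend $D_j$ into $D_{j-1}$.
3. Blend $b$ to $3h_{j-1}$.
4. Run $\mathcal R_{j-1}$.
5. Blend $z$ to $z+V$, with $V$ uniform in $\mathcal B(0;\rho_j)$.
6. Blend $b$ to $3h_j$.
7. Blend $D_{j-1}$ into $D_j$.
8. Blend $z$ to $z^0+U$, with $U$ uniform in $\mathcal B(0;L_{j-1})$.

All draws are independent, and each blend lasts $12L_{j-1}$. By induction, a stage lasts at most $85L_{j-1}$ and $\mathcal R_j$ at most $L_j$. The timing is nonrandom.

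For $s\le1$, use mode $J$ with $z=0$ and $b=5\Omega+2$. Then blend $b$ to $3h_J$ over time $20L$ and run $\mathcal R_J$. Finally, draw $Z=(Z_s,Z_v)$ and blend $z$ to $Z_v$ over time $20L$. All this ends before time $42L$. Afterwards, replace $A(s)$ in $D_J$ by $A(s)-2P(s-Z_s+\frac12)$. Throughout, $|b'|\le1/2$ and $\|z'\|\le1/2$.

By induction and the separation of scales, $\mathcal R_j$ keeps the cone and all terms of level at most $j$ within $2L_{j-1}$ of $z^0$. During operations 4–7, the cone therefore stays strictly inside the flat part of the level-$j$ room. During operations 2–3, that room is centered at $z$. Consequently:

$(*)$ On the support of the cone, the wall and each room are either centered at $z$ or locally constant in $v$.

**Property 1.** A term of level $j$ has amplitude at most $170L_j$ and radius at least $h_j$. It changes only on time scales of at least $h_j$. Its derivatives of order $k\le3$ are thus at most $Ch_j^{3-k}$. At most $J+2$ such terms are present at once, and the remaining terms have bounded derivatives. The blends join in a $C^2$ manner because $S'$ and $S''$ vanish at $0$ and $1$. The bound on $|g|$ is immediate.

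**Property 2.** If $\nu\ge1$, then $\|v\|\ge14\Omega$ or $|s|\ge48L$, and no random term is present. In the first case, $x^\top\nabla g\ge|s|+\|v\|-3\ge\|x\|/2$. In the remaining case, $x^\top\nabla g\ge|s|\ge\|x\|/2$.

**Property 3.** For $s\ge46L$ we have $\partial_sg\ge1$. For smaller $s$, put $u=v-z(s)$ and distinguish three regions.

*Region 1: $\|u\|\le1$.* All factors $\psi$ equal one, so
$$g=-s-b(s)+\tfrac12+2P(s-Z_s+\tfrac12)+\langle u\rangle.\tag{6}$$
The derivative along $(1,z')$ has magnitude at least $1/2$ unless $|s-Z_s|\le1/2$.

*Region 2: $\|u\|\ge1$ and $\langle u\rangle\le b-1$.* By $(*)$, the derivative in the direction of $u$ is at least $\|u\|/\langle u\rangle\ge1/\sqrt2$. For $s\le1$, the wall extends this bound to all $\|u\|\ge1$.

*Region 3: $s\ge1$ and $\langle u\rangle\ge b-1$.* The bumps vanish here. Operation 2 has no effect, and operation 7 only increases $g$. If $z$ is moving and the point lies in the support of the cone, the derivative along $(1,z')$ equals $1$ by $(*)$. Otherwise $\partial_sg\ge1-|b'|\ge1/2$.

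This proves the gradient bound. Formula (6) also holds on $\mathcal B(Z;h_J)$, with $b$ and $z$ constant. There $(x-Z)^\top\nabla g\ge\max\{0,\|x-Z\|-\frac32\}$.

**Property 4.** For a checkpoint $\iota$, let $\mathcal F_\iota$ be generated by the earlier draws. Fix $x=(s,v)$. If $s$ does not come after $\iota$, the conditional variance is zero.

Otherwise we bound the second moment of each term that is not $\mathcal F_\iota$-measurable. A term of level at most $j$ contributes at most $Ch_j^2$ to $(g/h_J,\nabla g)$. So does a cone of radius at most $9\rho_j$. If a term has radius $a$ and its center has conditional density at most $C\ell^{-q}$, its support contains $v$ with probability at most $C(a/\ell)^q$.

Suppose $s$ lies in $\mathcal R_J$. Let $j$ be the least level at which one call of $\mathcal R_j$ contains both $s$ and $\iota$. Rooms above level $j$ are $\mathcal F_\iota$-measurable.

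- *If $s$ lies in a later stage,* each remaining center contains an independent summand $\theta U$. Here $\theta\ge1/2$, and $U$ is a level-$j$ draw made after $\iota$. All radii are at most $9\rho_j$. By (5), the variance is at most $CJ^2/L_j$.
- *If $s$ lies in the same stage,* it belongs to operations 5–8, and the level-$j$ room is also measurable. In operations 6–8, the center contains $\theta V$ or $\theta U$ with $\theta\ge1/2$, and the radii are at most $3h_j$. By (5), the variance is at most $C/L_{j-1}$. In operation 5, only the level-$(j-1)$ bump and a cone of radius $3h_{j-1}$ remain. Their center contains the last $U$ of $\mathcal R_{j-1}$, so (5) at level $j-1$ gives the same bound. For $j=1$ the bound holds because $L_0$ is a constant.

If $s$ comes after $\mathcal R_J$, the last $U$ or $Z_v$ gives the bound $C/L$ in the same way.

A call of $\mathcal R_j$ contains at most $L_j$ checkpoints, and one of its stages contains at most $L_{j-1}$. The variance bounds therefore sum to at most $CJ^3$. The total number of checkpoints is at least $L/(170^JL_0)\ge L/(\log L)^C$. ∎

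### 5.2 Functions That Are Hard at One Accuracy

We now rescale this path and place it in a pocket. For type (a), it lies far from the origin, and a thin hidden tube of minimizers passes through its end. For type (b), it is folded into a ball. The length unit $\eta$ and the exponent $a$ are
$$\text{(a)}\quad\eta=h_J^{-(d+6)/(d-1)},\ \ a=\alpha_d;\qquad\qquad\text{(b)}\quad\eta=h_J^{-(1+14/q)},\ \ a=\beta_d^-.$$
In both cases $\eta h_J\le1$ and $\eta^{-4}L=\eta^{-2a}$.

**Lemma 10.** For either type there is a fixed pocket $\mathcal P^0$ with the following property. For large $J$ there are a random function $\Phi\ge0$, a random pocket $\mathcal P$ and a random set $\mathcal K$, with $\mathcal P\subset\mathcal K\subset\mathcal P^0$, such that:

1. $\Phi(0)\le C$, and $\|\nabla^k\Phi\|\le CJ^3$ for $k=1,2,3$.
2. Outside $\mathcal P^0$, the derivative of $\Phi$ in the outward direction of $\mathcal P^0$ is at least $c\eta^2$.
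3. Outside $\mathcal K$, $\|\nabla\Phi\|\ge c\eta^2$. On $\mathcal K$, the derivative in the outward direction of $\mathcal P$ is nonnegative. On $\mathcal P$, $\Phi=0$.
4. With the Gaussian oracle for $\Phi$, the probability of querying $\mathcal K$ within $\eta^{-2a}/(\log L)^C$ calls tends to zero as $J\to\infty$, uniformly over methods.

*Proof for type (a).* Apply Lemma 9 with $\Omega=L$. Put $h=\eta h_J$, $T=\eta L$ and $u=Z/L$. Then $u$ is uniform in a unit ball, $\|u\|\le45$, and
$$h\to0,\qquad T\ge1,\qquad h^3/T=\eta^2,\qquad h/T\le\eta,\qquad h^{d+3}=\eta^4/L.$$
Let $\theta(t)=\psi(t/T-4)$ and $\chi(t)=1-S(|t/T-4|-2)$, and define
$$\omega=(1-\chi)\langle t\rangle+\chi T,\qquad r=h\big[(1-\chi)\langle t/T\rangle+\chi\big].$$
The ratios $\omega/\langle t\rangle$ and $r/(h\langle t/T\rangle)$ lie in $[1/8,1]$. On the support of $\theta$, $\omega=T$ and $r=h$. With $\hat g(x)=g(x)(1-S(\|x\|/L-51))$, set
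$$H=C_1h^3\langle t/T-4\rangle+C_2\eta^2\omega P(\|x\|/\omega-50)+\theta\eta^3\hat g(x/\eta),$$
$$\Phi=S(\varsigma)H,\qquad\varsigma=2\|x-\omega u\|/r-\eta/h.$$

Choose $C_2$ large, and then $C_1$ large. Then $H\ge h^2r$, and Lemma 9 gives three facts.

- For $\|x\|\ge51\omega$, the radial derivative of $H$ in $x$ is at least $\eta^2$.
- For $\|x\|\le51\omega$ and $|t-4T|\ge T$, the first term dominates the $t$-derivative, so $|\partial_tH|\ge\eta^2$.
- For $\|x\|\le51\omega$ and $|t-4T|\le T$, we have $\|\nabla_xH\|\ge\eta^2/3$ unless $\|x/\eta-Z\|\le3$.

Outside the tube $\{\|x-\omega u\|\le r\}$ we have $\Phi=H$. This proves property 2 with $\mathcal P^0=\{\|x\|\le51\langle t\rangle\}$, and it proves the gradient bound off the tube.

Inside the tube the second term of $H$ vanishes. Let $\partial_\rho$ be the radial derivative in $x$ about $\omega u$. Then
$$\partial_\rho\Phi=2S'(\varsigma)H/r+S(\varsigma)\partial_\rho H,$$
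and both terms are nonnegative. If $\eta/h\le\varsigma\le1/2$, the first is at least $\eta^2$. If $\varsigma\ge1/2$ and $|t-4T|\le T$, the second is at least $\eta^2/4$.

If $\varsigma\ge1/2$ and $|t-4T|\ge T$, differentiate along the bounded vector
$$\big(1,\ \omega'u+(r'/r)(x-\omega u)\big).$$
This direction preserves $\varsigma$. Its $x$-component vanishes wherever $\nabla_xH\ne0$. The derivative of $\Phi$ is therefore $S(\varsigma)\partial_tH$, of magnitude at least $\eta^2/2$. Property 3 follows with
$$\mathcal K=\{\varsigma\le\eta/h\},\qquad\mathcal P=\{\|x-\omega u\|\le\eta\langle t\rangle/(16T)\}.$$

For property 1, note that $|\omega^{(k)}|+|r^{(k)}|\le Cr^{1-k}$ for $k=1,2,3$. The function $y\mapsto S(2\|y\|-\eta/h)$ has uniformly bounded derivatives up to order three, because $S$ vanishes cubically at $0$. In the tube this gives
$$\|\nabla^k[S(\varsigma)]\|\le Cr^{-k},\qquad\|\nabla^kH\|\le CJh^2r^{1-k}\qquad(0\le k\le3).$$
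Since $r\ge h$, the product rule gives the claim there. Off the tube, Lemma 9 bounds the derivatives of $H$ directly.

For property 4, enlarge $\mathcal K$ to $\mathcal K^+=\{\|x-\omega u\|\le2\eta\langle t\rangle\}$. It contains the part of the tube with $|t|\ge T$. It contains any fixed point with conditional probability at most $\pi=C\eta^{d-1}$.

Replies inside $\mathcal K^+$ do not affect the time of the first visit. We may therefore answer with $(H,\nabla H)$ whenever $|t|\ge T$. For $|t|\le T$, the pair $(\Phi,\nabla\Phi)$ differs from $(H,\nabla H)$ by at most $Ch^2$, and only with conditional probability at most $Ch^{d-1}$. This contributes variance at most $Ch^{d+3}=C\eta^4/L$.

The random part of $(H,\nabla H)$ is the image of $(g/h_J,\nabla g)$ under a nonrandom linear map of norm at most $C\eta^2$. Lemma 8 thus applies with $\bar w=\eta^4(\log L)^C/L$. Since $\eta^{-2a}\pi\le C\eta^{d-8}\to0$, property 4 follows. ∎

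*Proof for type (b).* Apply Lemma 9 with $\Omega=L_{J-1}$, and put $R=1/\eta$. We rescale by $\eta$ at the end. We have $h_J\le\Omega\le R=o(L)$, and
$$L\Omega^q=h_J^{q+15+12/(q-1)}=o(R^{q+1}).$$

**Folding.** There is an embedding $\Psi:\{\nu\le3\}\to\mathcal B(0;R/4)\subset\mathbb R^{q+1}$ such that $\Psi$ and $\Psi^{-1}$ have $k$th derivatives at most $C\Omega^{1-k}$ for $k=1,2,3$. It can be chosen to be the identity on $\mathcal B(0;\Omega)$ and rigid on $\mathcal B((44L,0);2\Omega)$.

To obtain it, traverse a cubic lattice of mesh $C\Omega$ row by row. The last display shows that a self-avoiding path of length $400L$ fits in a cube of side $o(R)$. Round the corners by a fixed smooth pattern whose size is large compared with $150\Omega$ and small compared with the mesh. Send $(s,v)$ to the point at arc length $s$, displaced by $v$ in a parallel normal frame. Corners occupy a small fraction of the length, so a shift of $s$ puts both distinguished balls on straight pieces. A rigid motion then normalizes the first ball.

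**Construction.** Write $y=\Psi^{-1}(x)$. Choose $B=CL$ so that $|g(y)|\le B$ and $\langle y\rangle\le B$ on $\{\nu\le3\}$. Define
$$E_1=4S(\|x\|/\Omega)-2,\qquad E_0=E_1-P(R-\langle x\rangle)/B,$$
$$E_2=E_1-\psi(\nu(y))\big(5-\langle y\rangle/B\big),\qquad E_3=2-\psi(\nu(y))\big(5-g(y)/B\big).$$
Terms involving $y$ are zero off the image of $\Psi$. Let $E(t,x)=E_3$ for $|t|\le R$. As $|t|$ increases, blend it successively into $E_2$, $E_1$ and $E_0$ over intervals of length $R$. Keep $E=E_0$ for $|t|\ge4R$. Then $E\ge-8$ and $|\partial_tE|\le C/R$. Set
$$H=B\Big[9+E+C_2S\Big(\frac t{12R}+\frac12\Big)S(E)+P\Big(\frac{4\|x\|}R-2\Big)\Big]+C_1\frac BRh_J\langle t/h_J\rangle,$$
with $C_1$ large, and then $C_2$ large. Let $\mathcal K$ be the ball of radius $h_J$ about $p^*=(0,\Psi(Z))$. We show that $\|\nabla H\|\ge c$ off $\mathcal K$.

**Case 1: $0\le E\le1$.** Here $\|x\|\le R/4$, so $\|\nabla_xH\|\ge B\|\nabla_xE\|$.

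- For $|t|\ge3R$, we have $E_1\in[0,3/2]$, where its radial slope is at least $c/\Omega$. The other term of $E$ is radially nondecreasing.
- For $2R\le|t|\le3R$, we have $E=E_1-\theta\psi(\nu)(5-\langle y\rangle/B)$ for some $\theta\in[0,1]$. Both parts are radially nondecreasing in $y$. Either $E_1\in[0,3/2]$, or $\theta\psi(\nu)\ge1/10$ and $\|y\|\ge\Omega/2$. In each case the slope is at least $c/B$.
- For $|t|\le2R$, we have $E\le-2$ on $\{\nu\le1\}$. On $\{\nu\ge1\}$, the inequality $E\le1$ forces $\psi(\nu)\ge1/6$. Property 2 of Lemma 9 then gives radial slope at least $c/B$ in $y$.

**Case 2: $E\ge1$.** For $|t|\le4R$, the term with $C_2$ dominates and $\partial_tH\ge1$. For $|t|\ge4R$, the two terms involving $P$ give radial slope at least $1/2$ in $x$.

**Case 3: $E\le0$.** For $|t|\ge R$, the term with $C_1$ dominates and $|\partial_tH|\ge1$. Now let $|t|\le R$. If $\nu\ge1$, the last argument of Case 1 applies. If $\nu\le1$, then
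$$H=6B+g(y)+C_1(B/R)h_J\langle t/h_J\rangle.\tag{7}$$
Off $\mathcal K$, either $\|y-Z\|>3$ or $|t|\ge h_J/2$, and the bound follows.

**Conclusion.** By (7), $H$ is radially nondecreasing about $p^*$ on $\mathcal K$, and $0\le H\le Ch_J^3$ there. Define
$$\Phi(\eta p)=\eta^3S\big(2\|p-p^*\|/h_J-1\big)H(p).$$
Property 3 holds for the balls $\eta\mathcal K$ and $\mathcal P=\eta\mathcal B(p^*;h_J/2)$.

If $\|x\|\ge R$ or $|t|\ge6R$, then $p=(t,x)$ satisfies $p^\top\nabla H\ge(B/R)(c\|p\|-CR)$. This gives property 2 with $\mathcal P^0=\mathcal B(0;C)$. The chain rule gives $\|\nabla^kE\|\le CJh_J^{-k}$, hence $\|\nabla^kH\|\le CJ^3h_J^{3-k}$, and property 1 follows.

Wherever $g$ enters $E$ with $\nu\le1$, we have $S(E)=0$. So the random part of $(\eta^3H,\eta^2\nabla H)$ is again a nonrandom linear image of $(g/h_J,\nabla g)$, with norm at most $C\eta^2$. Lemma 8 applies with $\bar w=\eta^4(\log L)^C/L$ and
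$$\pi=C(h_J/\Omega)^{q+1}\le Ch_J^{-12}.$$
Since $\eta^{-4}L=h_J^{7+56/q}=o(h_J^{12})$ for $q\ge12$, property 4 follows. ∎

### 5.3 One Function for Infinitely Many Accuracies

Each function in Lemma 10 vanishes on a pocket. We place the next function inside that pocket.

**Theorem 2 (Sample Complexity Lower Bound).** Let $d\ge14$ and fix any method. For $a=\alpha_d$, there are a function $f$ satisfying Assumption 1 and a deterministic sequence $\epsilon_m\downarrow0$ such that, with the Gaussian oracle, almost surely
$$W_{\epsilon_m}\ge\frac{\epsilon_m^{-a}}{\log^C(1/\epsilon_m)}\qquad\text{for all large }m.$$
For $a=\beta_d^-$, the same holds with an $f$ that also has bounded level sets.

*Proof.* Use pockets of the corresponding type. We construct functions $f_m\ge0$, nested pockets $\mathcal P_m$ and sets $\mathcal K_m\supset\mathcal P_m$ such that:

- $f_m=0$ on $\mathcal P_m$;
- on $\mathcal K_m$, the derivative of $f_m$ in the outward direction of $\mathcal P_m$ is nonnegative;
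- off $\mathcal K_m$, $\|\nabla f_m\|\ge3\epsilon_m$.

Start with $f_0=0$, $\mathcal P_0=\mathcal P^0$, $\mathcal K_0=\mathbb R^d$ and $\epsilon_0=1$.

Given stage $m-1$, let $\Theta$ map $\mathcal P_{m-1}$ onto $\mathcal P^0$. For type (a), it subtracts the axis curve from $x$ and dilates $x$. For type (b), it is a translation followed by a dilation. Both $\Theta$ and $\Theta^{-1}$ have bounded derivatives of orders one to three, and they preserve pockets and outward directions. For a large $J$, put
$$f_m=f_{m-1}+\frac{\Phi\circ\Theta}{\log L},\qquad\mathcal P_m=\Theta^{-1}\mathcal P,\qquad\mathcal K_m=\Theta^{-1}\mathcal K,\qquad\epsilon_m=\frac{\eta^2}{\log^2L}.$$
Since $J^3=o(\log L)$, the increment tends to zero locally uniformly as $J\to\infty$. Its first three derivatives tend to zero uniformly.

Off $\mathcal K_{m-1}$, the gradient of $f_m$ therefore stays above $2\epsilon_{m-1}$. On $\mathcal K_{m-1}\setminus\mathcal P_{m-1}$, the two outward derivatives add. On $\mathcal P_{m-1}$, the function $f_{m-1}$ and its gradient vanish. Lemma 10 thus gives $\|\nabla f_m\|\ge c_m\eta^2/\log L$ on $\mathcal K_{m-1}\setminus\mathcal K_m$, with $c_m>0$ independent of $J$. All three conditions hold for large $J$.

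The pair $(f_m,\nabla f_m)$ is a known vector plus a known linear image of $(\Phi,\nabla\Phi)$. For large $J$ this linear map has norm at most one. Hence one Gaussian call for $\Phi$, with extra independent noise, simulates one for $f_m$. By Lemma 10, we can fix $J$ and a realization of $\Phi$ so that the method, run on $f_m$, queries $\mathcal K_m$ within
$$n_m\ge\epsilon_m^{-a}/\log^C(1/\epsilon_m)$$
calls with probability at most $2^{-m}$. Choose a ball $\mathcal B_m$ that contains these $n_m$ queries with probability at least $1-2^{-m}$.

Make the increments so small that their first three derivatives are uniformly summable and the limit $f=\lim f_m$ satisfies, for every $m$,
$$\sup_{\mathbb R^d}\|\nabla f-\nabla f_m\|\le\epsilon_m,\qquad\sup_{\mathcal B_m}\|(f-f_m,\nabla f-\nabla f_m)\|\le2^{-m}n_m^{-1/2}.$$
This imposes finitely many conditions at each stage.

The limit is nonnegative and has Lipschitz gradient and Hessian. It vanishes on $\bigcap_m\mathcal P_m$. This intersection is nonempty by compactness, applied for type (a) to the slices at $t=0$. Thus Assumption 1 holds. For type (b), $f\ge f_1$ and $f_1\to\infty$ at infinity, so the level sets are bounded.

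Stop the method after $n_m$ calls or when it first selects a point outside $\mathcal B_m$. By Pinsker's inequality, its laws under $f$ and $f_m$ differ by at most $2^{-m}$ in total variation. Under $f$, it therefore queries $\mathcal K_m$ within $n_m$ calls with probability at most $3\cdot2^{-m}$. Every $\epsilon_m$-stationary point of $f$ lies in $\mathcal K_m$. Borel–Cantelli completes the proof. ∎

## 6 Concluding Remarks

Under the smoothness and variance assumptions of [1], the optimal almost sure sample exponent with independent sampling is exactly $\frac72-\frac{21}{2d+12}$ for every $d\ge14$. For functions with bounded minimizers it is strictly smaller, and equals $\frac72-\frac{21}d+O(d^{-2})$. The gain over $7/2$ must therefore vanish as the dimension grows, and boundedness of the minimizers asymptotically doubles it.

Like the bounds in [1], Theorem 1 is asymptotic. The accuracy at which it takes effect depends on the problem and may be very small, and we make no claim about practical performance. The exact exponent under Assumption 3, the optimal exponents for $d<14$, and lower bounds that allow common random numbers are not determined here.

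## References

1. Y. Ha, S. Shashaani, Q. Tran-Dinh. Adaptive regularization within trust region methods for stochastic nonconvex optimization. arXiv:2604.15457.
2. A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
3. N. Tripuraneni, M. Stern, C. Jin, J. Regier, M. I. Jordan. Stochastic cubic regularization for fast nonconvex optimization. NeurIPS, 2018.
4. C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. COLT, 2019.
5. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.
6. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
7. S. A. Vavasis. Black-box complexity of local minimization. SIAM J. Optim. 3, 1993.
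8. S. Bubeck, D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968.
9. W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
10. Y. Sun, C. Bao. Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.44190.
11. Y. Sun, C. Bao. Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.
12. D. Aldous. Minimization algorithms and random walk on the $d$-cube. Ann. Probab. 11, 1983.
13. H. Zhou, M. Sugiyama, T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.
14. H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
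15. O. Hinder, Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303.
16. A. S. Nemirovsky, D. B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
17. J. Nocedal, S. J. Wright. Numerical Optimization, 2nd ed. Springer, 2006.
18. F. E. Curtis, Z. Lubberts, D. P. Robinson. Concise complexity analyses for trust region methods. Optim. Lett. 12, 2018.
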